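# EXACT STEP-SIZE CONDITIONS FOR A PARALLEL ALGORITHM FOR A CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Li's anchored algorithm for finitely many variational inequalities with inverse-strongly monotone mappings in a real Hilbert space, assuming that a common solution exists. For the algorithm without an outer nonexpansive mapping, we find all step sizes for which a suitable relaxation guarantees strong convergence. We also find the exact range of the relaxation parameter, provided that all steps lie on the same side of their classical bounds. The region includes iteration mappings that are not quasi-nonexpansive. When an arbitrary outer nonexpansive mapping is allowed, we determine the exact, smaller, region of step sizes.

Key Words: convex feasibility problem; variational inequality; forward-backward splitting; step size; necessary and sufficient condition.

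Mathematics Subject Classification: 47J25, 47H05, 47H09, 65K15

## 1 Introduction and Preliminaries

A convex feasibility problem asks for a point in the intersection of finitely many closed convex subsets of a real Hilbert space $H$. We treat the case in which each set is the solution set of a variational inequality.

Let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. A mapping $A:C\to H$ is $\mu$-inverse-strongly monotone, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,z-x\rangle\ge0$ for all $z\in C$, and $F(S)$ for the fixed point set of a mapping $S$.

For $1\le i\le r$, let $A_i:C\to H$ be $\mu_i$-inverse-strongly monotone. Fix steps $\lambda_i>0$ and weights $\eta_i>0$ with $\sum_i\eta_i=1$, and put
$$s_i=\frac{\lambda_i}{\mu_i},\quad T_i=P_C(I-\lambda_iA_i),\quad W=\sum_{i=1}^r\eta_iT_i,\quad \mathcal F=\bigcap_{i=1}^rVI(C,A_i).$$
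Building on Iiduka and Takahashi [9], Y. Yao and J.C. Yao [16], and Ceng, Wang and Yao [4], Li [12] studied the algorithm
$$x_1,u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSWx_n,\quad n\ge1.\tag{1.1}$$
Its control sequences lie in $(0,1)$ and satisfy
$$\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1.\tag{1.2}$$

**Theorem L** (Li [12]). *Suppose that $S:C\to C$ is nonexpansive, $\mathcal F\cap F(S)\neq\emptyset$, and $s_i<2$ for every $i$. Under (1.2), the sequence (1.1) converges strongly to $P_{\mathcal F\cap F(S)}u$.*

The classical bound $s_i<2$, also used in [5], makes each $T_i$ nonexpansive. It was later found that forward-backward steps with $s_i<4$ can be used if they are suitably relaxed; see Latafat and Patrinos [10], Giselsson [7], and Bartz, Dao and Phan [2]. The rules for averaged and conically averaged mappings [2,6] show that $(1-\gamma)I+\gamma W$ is averaged when
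$$\max_is_i<4\quad\text{and}\quad\gamma\Theta<1,\qquad\text{where }\ \Theta=\sum_{i=1}^r\frac{2\eta_i}{4-s_i}.\tag{1.3}$$
This is the widest region known to us for general inverse-strongly monotone mappings. The method cannot go further: if $\gamma\Theta>1$ or some $s_i\ge4$, one iteration can increase the distance to a solution (Lemma 1.4).

More is known in special cases with $r=1$. If $A_1$ is a gradient, $\gamma s_1<2$ is the usual descent condition. In continuous time, the step can be left unrestricted for gradients [1] and for certain differentiable monotone mappings on $\mathbb R^n$ [14]. Sharp step sizes for a different family of splittings are studied by Shehu [13].

We ask for which parameters (1.1) solves every consistent problem. For $S=I$, the answer is governed by the condition
$$\sum_{i=1}^r\eta_i(4-s_i)k_i^2\ge0\quad\text{for all real }k_1,\dots,k_r\text{ with }\sum_{i=1}^r\eta_ik_i=0.\tag{Q}$$
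Explicitly, (Q) holds if and only if one of the following holds:

- $s_i\le4$ for every $i$;
- one $s_j$ exceeds $4$, all the others are less than $4$, and $\sum_i\eta_i/(4-s_i)\le0$.

This is clear for $r=1$. If $s_j>4$ and $s_l\ge4$ for some $l\ne j$, a vector supported on $\{j,l\}$ violates (Q). If $s_j>4$ and all other $s_i<4$, minimize over $k_i$, $i\neq j$, by the Cauchy–Schwarz inequality.

We prove that, for $S=I$, some relaxation guarantees convergence if and only if (Q) holds. If all $s_i\ge2$, the bound $\limsup_n\gamma_n\le\gamma<1$ guarantees convergence if and only if (Q) holds and $\gamma\sum_i\eta_is_i<2$. For $S=I$ and equal ratios $s_i=s$, the results compare as follows.

| Result | Range of $s$ |
|---|---|
| Theorem L | $s<2$ |
| Averagedness (1.3) | $s<4-2\gamma$ |
| Exact range, $r\ge2$ | $s<2/\gamma$ and $s\le4$ |
| Exact range, $r=1$ | $s<2/\gamma$ |

We also find the exact range of steps in Theorem L itself, where $S$ is arbitrary.

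The convergence proof attaches to each $T_i$ a running average of its past values. These averages occur only in the analysis. The idea of using such filtered sequences comes from the multipliers of Zames and Falb [17], which Lessard, Recht and Packard [11] applied to optimization algorithms.

Our convergence theorem holds in a wider setting, which we call the *proximal case*. Let $g_i:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $\operatorname{dom}g_i\subset C$, and put
$$T_i=\operatorname{prox}_{\lambda_ig_i}(I-\lambda_iA_i),\qquad\mathcal F=\{x\in C:-A_ix\in\partial g_i(x)\text{ for all }i\}.$$
Again $W=\sum_i\eta_iT_i$. Taking every $g_i$ to be the indicator function of $C$ gives the *projection case* described above. In both cases $\mathcal F=\bigcap_iF(T_i)$.

Four lemmas will be used. The first two are known.

**Lemma 1.1** (He and Yang [8]). *Let $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $V_n,D_n\ge0$, let $\{\chi_n\}$ be bounded, and suppose that*
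$$V_{n+1}\le(1-\alpha_n)V_n-D_n+\alpha_n\chi_n$$
*for large $n$. If $\limsup_k\chi_{n_k}\le0$ along every subsequence with $D_{n_k}\to0$, then $V_n\to0$.*

*Proof.* A subsequence on which $\chi_n-D_n/\alpha_n\ge\varepsilon>0$ would have $D_n\to0$ and $\chi_n\ge\varepsilon$. Hence $\limsup_n(\chi_n-D_n/\alpha_n)\le0$. For each $\varepsilon>0$ we therefore have $V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\varepsilon$ eventually, and so $\limsup_nV_n\le\varepsilon$, as in Xu [15]. ∎

**Lemma 1.2.** *For every $\lambda_i>0$, the set $F(T_i)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-T_ix_n\to0$, then $x\in F(T_i)$.*

*Proof.* Drop the index, and define $T'$ like $T$ with the step $\lambda'=\min\{\lambda,\mu\}$. Then $T'$ is nonexpansive and $F(T')=F(T)$, so this set is closed and convex. For $z\in C$, the point $y=Tz$ satisfies
$$y=\operatorname{prox}_{\lambda'g}\big(y+\tfrac{\lambda'}{\lambda}(z-y)-\lambda'Az\big).$$
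Thus $\|y-T'z\|\le\|z-y\|$ and $\|z-T'z\|\le2\|z-Tz\|$. Browder's demiclosedness principle [3], applied to $T'$, finishes the proof. ∎

For the next lemma, put
$$\theta_i=\begin{cases}2/(4-s_i),&s_i\le2,\\ s_i/2,&s_i>2,\end{cases}\qquad\theta=\sum_{i=1}^r\eta_i\theta_i,\qquad c_i=\max\Big\{\frac{s_i}2-1,0\Big\}.\tag{1.4}$$
On $H^{r+1}$ we use the seminorm
$$\|(x,w_1,\dots,w_r)\|_*^2=\theta\|x\|^2+\sum_i\eta_ic_i^2\|x-w_i\|^2$$
and its semi-inner product $\langle\cdot,\cdot\rangle_*$. We write $Jx=(x,0,\dots,0)$. The letter $M$ denotes a constant that may change from line to line.

**Lemma 1.3.** *Assume (Q). Let $x,w_i,y_i,a_i,v_i\in H$ satisfy*
$$a_i+v_i=x-y_i,\qquad\|a_i\|^2\le s_i\langle a_i,x\rangle,\qquad1\le i\le r.\tag{1.5}$$
*Define*
$$e=\frac1\theta\sum_i\eta_i(x-y_i),\qquad z_i=\frac{y_i+c_iw_i}{1+c_i},\qquad b_i=a_i-\frac{s_i}2(x-z_i),$$
$$Z=(x,w_1,\dots,w_r),\qquad L=(-e,z_1-w_1,\dots,z_r-w_r),$$
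$$D=\|L\|_*^2+\sum_i\|b_i\|^2,\qquad\Gamma=2\sum_i\eta_i\langle v_i,z_i\rangle.$$
*Then the following hold, with constants independent of the vectors.*

(i) $2\langle Z,L\rangle_*+\|L\|_*^2\le-\Gamma-\sum_i(2\eta_i/s_i)\|b_i\|^2$.

(ii) $\sum_i\big(\|x-y_i\|^2+c_i^2\|x-w_i\|^2\big)\le M\big(D+\|x\|\sqrt D\big)$.

(iii) *For each $\kappa\in(0,1/2)$ there are $\alpha^*,\delta>0$ such that, for $t\in[\kappa,1-\kappa]$ and $\alpha\in[0,\alpha^*]$,*
$$\|Z+tL-\alpha Jx\|_*^2\le(1-\alpha)\|Z\|_*^2-\delta D-t\Gamma.$$

*Proof.* (i) Put
$$d_i=x-y_i,\quad k_i=d_i-\theta_ie,\quad x^+=x-e,\quad\xi_i=x-w_i,\quad\xi_i^+=x^+-z_i.$$
Then $\sum_i\eta_ik_i=0$. We claim that
$$\begin{aligned}2\langle d_i,z_i\rangle+\frac{s_i}2\|x-z_i\|^2={}&\theta_i(\|x\|^2-\|x^+\|^2)+c_i^2(\|\xi_i\|^2-\|\xi_i^+\|^2)\\&+2\langle k_i,x^+\rangle-\frac{4-s_i}2\|k_i\|^2-c_i^3\|\xi_i^+-\xi_i\|^2.\end{aligned}\tag{1.6}$$

If $s_i\le2$, then $c_i=0$ and $z_i=y_i$. The left side is $2\langle d_i,x\rangle-\|d_i\|^2/\theta_i$, and substituting $d_i=\theta_ie+k_i$ gives (1.6).

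If $s_i>2$, then $\theta_i=1+c_i$ and $k_i=(1+c_i)\xi_i^+-c_i\xi_i$. Since $z_i=x^+-\xi_i^+$ and $x-z_i=e+\xi_i^+$, the left side equals
$$\theta_i(\|x\|^2-\|x^+\|^2)+2\langle k_i,x^+\rangle+\theta_i\|\xi_i^+\|^2-2\langle k_i,\xi_i^+\rangle.$$
Now $(4-s_i)/2=1-c_i$, and (1.6) follows from
$$\begin{aligned}&\theta_i\|\xi_i^+\|^2-2\langle k_i,\xi_i^+\rangle+(1-c_i)\|k_i\|^2\\&\quad=-c_i^2(1+c_i)\|\xi_i^+\|^2+2c_i^3\langle\xi_i,\xi_i^+\rangle+c_i^2(1-c_i)\|\xi_i\|^2\\&\quad=c_i^2(\|\xi_i\|^2-\|\xi_i^+\|^2)-c_i^3\|\xi_i^+-\xi_i\|^2.\end{aligned}$$

Applying (Q) to coordinates in an orthonormal basis gives $\sum_i\eta_i(4-s_i)\|k_i\|^2\ge0$. So the weighted sum of the right sides of (1.6) is at most $\|Z\|_*^2-\|Z+L\|_*^2$. The left side of (1.6) equals
$$2\Big(\langle a_i,x\rangle-\frac{\|a_i\|^2}{s_i}\Big)+2\langle v_i,z_i\rangle+\frac2{s_i}\|b_i\|^2,$$
and its first term is nonnegative. This proves (i).

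(ii) Since $\|L\|_*^2\le D$, the vectors $e$ and $c_i(z_i-w_i)=y_i-z_i$ have norm at most $M\sqrt D$. Hence
$$\Big\|\frac2{s_i}a_i-d_i\Big\|\le M\sqrt D,\qquad\Big\|\sum_i\frac{2\eta_i}{s_i}a_i\Big\|\le M\sqrt D.$$
By (1.5),
$$\sum_i\frac{2\eta_i}{s_i^2}\|a_i\|^2\le\Big\langle\sum_i\frac{2\eta_i}{s_i}a_i,x\Big\rangle\le M\|x\|\sqrt D.$$
This gives the bound for $\|d_i\|^2$. The other bound follows from $c_i(x-w_i)=c_id_i+(1+c_i)(y_i-z_i)$.

(iii) By (i), there is $\delta>0$ such that
$$\begin{aligned}\|Z+tL\|_*^2&=\|Z\|_*^2+t\big(2\langle Z,L\rangle_*+\|L\|_*^2\big)-t(1-t)\|L\|_*^2\\&\le\|Z\|_*^2-2\delta D-t\Gamma.\end{aligned}$$
Write $\|Z\|_*^2=\theta\|x\|^2+R^2$ with $R\ge0$. Then $\langle Z+tL,Jx\rangle_*\ge\theta\|x\|^2-M\|x\|(R+\sqrt D)$. For small $\alpha$, Young's inequality and (ii) give
$$\begin{aligned}&\alpha\|Z\|_*^2-2\alpha\langle Z+tL,Jx\rangle_*+\alpha^2\|Jx\|_*^2\\&\quad\le\alpha\big(-\theta\|x\|^2+R^2+M\|x\|(R+\sqrt D)+M\alpha\|x\|^2\big)\\&\quad\le\alpha\big(-\tfrac\theta2\|x\|^2+M(R^2+D)\big)\le M\alpha D.\end{aligned}$$
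Choose $\alpha^*$ so small that the last term is at most $\delta D$, and add the two estimates. ∎

The last lemma supplies the counterexamples.

**Lemma 1.4.** *Fix $\eta_i,\lambda_i,\mu_i$. In each of the following situations there are a polyhedral cone $C\subset\mathbb R^3$, $\mu_i$-inverse-strongly monotone gradients $A_i$ of convex quadratic functions, and a point $x\in C\setminus\mathcal F$, such that $0\in\mathcal F$ and the stated relation holds in the projection case.*

(i) *If (Q) fails: $Wx=x$.*

(ii) *If $\gamma\in(0,1]$, and either $\max_is_i\ge4$ or $\gamma\Theta>1$: $\|(1-\gamma)x+\gamma Wx\|>\|x\|$.*

*Proof.* We first give a general construction. Suppose that $q_i,m_i\in\mathbb R^2$ and $h_i\in\mathbb R$ satisfy
$$\langle m_i,q_i\rangle>0,\qquad\langle m_i,q_i\rangle>\langle m_i,q_j\rangle\ \ (j\ne i),\qquad h_i<\Big(\frac{s_i}4-1\Big)\|q_i\|^2.\tag{1.7}$$
For small $\varepsilon>0$, let $C\subset\mathbb R\times\mathbb R^2$ be the convex cone generated by
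$$x=(1,0),\qquad y_i=(1+\varepsilon^2h_i,\varepsilon q_i),\quad1\le i\le r.$$
The vector
$$f_i=\Big(-\frac{\varepsilon\langle m_i,q_i\rangle}{1+\varepsilon^2h_i},\,m_i\Big)$$
is orthogonal to $y_i$ and has negative inner product with every other generator.

On the open ball $\{a:\|a\|^2<s_i\langle a,x\rangle\}$, the function $a\mapsto\langle a,y_i\rangle$ takes all values strictly between $\frac{s_i}2(\langle x,y_i\rangle-\|y_i\|)$ and $\frac{s_i}2(\langle x,y_i\rangle+\|y_i\|)$. The lower endpoint is $-\frac{s_i}4\varepsilon^2\|q_i\|^2+O(\varepsilon^4)$, and the upper one tends to $s_i$. Also
$$\langle x-y_i,y_i\rangle=-\varepsilon^2(h_i+\|q_i\|^2)+O(\varepsilon^4).$$
By (1.7), the ball therefore contains a point $a_i$ with $\langle x-a_i-y_i,y_i\rangle=0$. For large $N>0$, define
$$\lambda_iA_iz=\frac{\langle a_i,z\rangle}{\langle a_i,x\rangle}a_i-Nf_i.$$
The linear part of $A_i$ is symmetric and positive semidefinite, with norm at most $1/\mu_i$. Thus $A_i$ is $\mu_i$-inverse-strongly monotone. Since $f_i$ lies in the polar cone of $C$, we have $0\in VI(C,A_i)$. Finally,
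$$x-\lambda_iA_ix-y_i=(x-a_i-y_i)+Nf_i$$
is orthogonal to $y_i$ and lies in the polar cone when $N$ is large. Hence $T_ix=y_i\ne x$.

(i) Here $r\ge2$. Take real $k_i$ violating (Q). After a small perturbation they are distinct. For small $\zeta>0$, the points
$$q_i=\Big(k_i,\ \zeta\Big(k_i^2-\sum_j\eta_jk_j^2\Big)\Big)$$
satisfy $\sum_i\eta_iq_i=0$ and $\sum_i\eta_i(s_i/4-1)\|q_i\|^2>0$. They are distinct points of a parabola with weighted mean zero, so vectors $m_i$ as in (1.7) exist. We can also choose the $h_i$ in (1.7) with $\sum_i\eta_ih_i=0$. Then $Wx=x$.

(ii) There are real $k_i$ with
$$\gamma\Big(\sum_i\eta_ik_i\Big)^2>\frac12\sum_i\eta_i(4-s_i)k_i^2.$$
Indeed, take the $j$th unit vector if $s_j\ge4$, and take $k_i=2/(4-s_i)$ if all $s_i<4$. Perturb the $k_i$ to be distinct and nonzero, and put $q_i=(k_i,\zeta k_i^2)$ with small $\zeta>0$. These points and the origin are distinct points of a parabola, so the $m_i$ exist. With $h_i$ close enough to its upper bound in (1.7), and then $\varepsilon$ small,
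$$\|(1-\gamma)x+\gamma Wx\|^2=1+\gamma\varepsilon^2\Big(2\sum_i\eta_ih_i+\gamma\Big\|\sum_i\eta_iq_i\Big\|^2\Big)+O(\varepsilon^4)>1.\qquad∎$$

## 2 Main results

**Theorem 2.1.** *In the proximal case, and in particular in the projection case, assume that $\mathcal F\ne\emptyset$ and that (Q) holds. Let*
$$x_1,u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{i=1}^r\eta_iT_ix_n,\quad n\ge1,\tag{2.1}$$
*where $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$ and, with $\theta$ as in (1.4),*
$$0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<1/\theta.$$

(a) *If $\alpha_n>0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then $\{x_n\}$ converges strongly to $P_{\mathcal F}u$.*

(b) *If, in addition to the assumptions of (a), $\gamma_n$ is constant and $\alpha_n=q/n$ for all large $n$, where $q>2$, then $\|x_n-Wx_n\|=O(1/n)$.*

(c) *If $\alpha_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\mathcal F$, and $\|x_n-Wx_n\|=o(1/\sqrt n)$.*

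*Proof.* Put $t_n=\theta\gamma_n$. Choose $\kappa\in(0,1/2)$ and $n_0$ such that $t_n\in[\kappa,1-\kappa]$ and $\alpha_n\le\alpha^*$ for $n\ge n_0$, where $\alpha^*$ is given by Lemma 1.3. Only such $n$ are considered. Set $\sigma=1+\max_ic_i$ and $\rho=\kappa/\sigma$. Let
$$y_{i,n}=T_ix_n,\qquad\nu_{i,n}=x_n-\lambda_iA_ix_n-y_{i,n}\in\lambda_i\partial g_i(y_{i,n}).$$
Starting from $w_{i,n_0}=y_{i,n_0}$, define
$$w_{i,n+1}=w_{i,n}+\frac{t_n}{1+c_i}(y_{i,n}-w_{i,n}),\qquad z_{i,n}=\frac{y_{i,n}+c_iw_{i,n}}{1+c_i}.$$
These points belong to $\operatorname{dom}g_i$. With
$$Z_n=(x_n,w_{1,n},\dots,w_{r,n}),\qquad L_n=\Big(\frac{Wx_n-x_n}\theta,\,z_{1,n}-w_{1,n},\dots,z_{r,n}-w_{r,n}\Big),$$
the iteration becomes
$$Z_{n+1}=Z_n+t_nL_n+\alpha_nJ(u-x_n).\tag{2.2}$$
The functions
$$B_{i,n}(z)=\lambda_ig_i(z)-\lambda_ig_i(y_{i,n})-\langle\nu_{i,n},z-y_{i,n}\rangle,\qquad z\in\operatorname{dom}g_i,$$
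are convex and nonnegative, and $B_{i,n}(y_{i,n})=0$. Put
$$\Psi_n=2\sum_i\frac{\eta_ic_i}{(1+c_i)^2}B_{i,n}(w_{i,n}),\qquad U_n=\|L_n\|_*^2+(1+\rho)\Psi_n.$$
We write $\Delta$ for the forward difference in $n$. The argument has six steps.

**Step 1.** We show that
$$\Gamma_n':=2\sum_i\eta_i\langle\Delta\nu_{i,n},\Delta z_{i,n}\rangle\ge t_n\big((1+\rho)\Psi_{n+1}-\Psi_n\big).\tag{2.3}$$

Fix $i$, drop it from the notation, and put $\tau=t_n/(1+c)\in[\rho,1)$. The function $B_{n+1}-B_n$ is affine with gradient $-\Delta\nu_n$. Therefore
$$\langle\Delta\nu_n,\Delta y_n\rangle=B_{n+1}(y_n)+B_n(y_{n+1})\ge B_{n+1}(y_n),$$
$$\langle\Delta\nu_n,y_n-w_n\rangle=B_{n+1}(w_n)-B_n(w_n)-B_{n+1}(y_n).$$
We have $(1+c)\Delta z_n=\Delta y_n+c\tau(y_n-w_n)$. Moreover, $1-c\tau\ge c\tau^2/(1-\tau)$, because $(1+c)\tau\le1$. Using the convexity of $B_{n+1}$ in the last line, we get
$$\begin{aligned}(1+c)\langle\Delta\nu_n,\Delta z_n\rangle&\ge(1-c\tau)B_{n+1}(y_n)+c\tau\big(B_{n+1}(w_n)-B_n(w_n)\big)\\&\ge c\tau\Big(\frac{\tau B_{n+1}(y_n)+(1-\tau)B_{n+1}(w_n)}{1-\tau}-B_n(w_n)\Big)\\&\ge c\tau\big((1+\rho)B_{n+1}(w_{n+1})-B_n(w_n)\big).\end{aligned}$$
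Multiplying by $2\eta_i/(1+c_i)$ and summing gives (2.3).

**Step 2.** We show that
$$U_{n+1}\le U_n-\rho\Psi_n+M\alpha_n^2\|u-x_n\|^2.\tag{2.4}$$

By inverse-strong monotonicity, (1.5) holds for
$$(x,w_i,y_i,a_i,v_i)=\big(\Delta x_n,\ \Delta w_{i,n},\ \Delta y_{i,n},\ \lambda_i(A_ix_{n+1}-A_ix_n),\ \Delta\nu_{i,n}\big).\tag{2.5}$$
For these vectors, $Z=\Delta Z_n$, $L=\Delta L_n$ and $\Gamma=\Gamma_n'$. Lemma 1.3(i) and (2.2) yield
$$\begin{aligned}-\Gamma_n'&\ge2\langle\Delta Z_n,\Delta L_n\rangle_*+\|\Delta L_n\|_*^2\\&=t_n\big(\|L_{n+1}\|_*^2-\|L_n\|_*^2\big)+(1-t_n)\|\Delta L_n\|_*^2+2\alpha_n\langle J(u-x_n),\Delta L_n\rangle_*\\&\ge t_n\big(\|L_{n+1}\|_*^2-\|L_n\|_*^2\big)-\frac{\alpha_n^2}{1-t_n}\|J(u-x_n)\|_*^2.\end{aligned}$$
Inserting (2.3) and dividing by $t_n$ proves (2.4).

**Step 3.** We construct a Lyapunov sequence.

Fix $p\in\mathcal F$ and put $\widetilde Z_n=Z_n-(p,\dots,p)$. Condition (1.5) also holds for
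$$(x,w_i,y_i,a_i,v_i)=\big(x_n-p,\ w_{i,n}-p,\ y_{i,n}-p,\ \lambda_i(A_ix_n-A_ip),\ \nu_{i,n}+\lambda_iA_ip\big).$$
Now $Z=\widetilde Z_n$ and $L=L_n$. Denote the corresponding $D$ and $\Gamma$ by $D_n$ and $\Gamma_n$. Since $-A_ip\in\partial g_i(p)$,
$$\langle\nu_{i,n}+\lambda_iA_ip,\,z_{i,n}-p\rangle\ge B_{i,n}(p)-B_{i,n}(z_{i,n})\ge-\frac{c_i}{1+c_i}B_{i,n}(w_{i,n}).$$
Hence $\Gamma_n\ge-\sigma\Psi_n$. By (2.2),
$$\widetilde Z_{n+1}=\big[\widetilde Z_n+t_nL_n-\alpha_nJ(x_n-p)\big]+\alpha_nJ(u-p).$$
Lemma 1.3(iii) and the inequality $\|X+Y\|_*^2\le\|X\|_*^2+2\langle Y,X+Y\rangle_*$ give
$$\|\widetilde Z_{n+1}\|_*^2\le(1-\alpha_n)\|\widetilde Z_n\|_*^2-\delta D_n+\sigma\Psi_n+2\alpha_n\langle J(u-p),\widetilde Z_{n+1}\rangle_*.\tag{2.6}$$

Put $K=(\sigma+1)/\rho$ and $V_n=\|\widetilde Z_n\|_*^2+KU_n$. Since $U_n\le D_n+(1+\rho)\Psi_n$ and $\alpha_n\to0$, we have $\alpha_nKU_n\le\frac12(\delta D_n+\Psi_n)$ for large $n$. Adding $K$ times (2.4) to (2.6), we obtain for large $n$
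$$V_{n+1}\le(1-\alpha_n)V_n-\tfrac12(\delta D_n+\Psi_n)+\alpha_n\chi_n,\tag{2.7}$$
where
$$\chi_n=2\langle J(u-p),\widetilde Z_{n+1}\rangle_*+M\alpha_n\|u-x_n\|^2.$$

**Step 4.** We prove (a).

Take $p=P_{\mathcal F}u$, which exists by Lemma 1.2. Since $\theta\|x_n-p\|^2\le V_n$, there is a constant $M_0$ such that $\chi_n\le\frac14V_{n+1}+\frac14V_n+M_0$ for large $n$. Then (2.7) gives
$$\Big(1-\frac{\alpha_n}4\Big)V_{n+1}\le\Big(1-\frac{3\alpha_n}4\Big)V_n+\alpha_nM_0,$$
so $V_{n+1}\le\max\{V_n,2M_0\}$. Thus $\{V_n\}$, $\{x_n\}$ and $\{\chi_n\}$ are bounded.

Consider a subsequence along which $D_n\to0$. Along it, Lemma 1.3(ii) and (2.2) show that
$$x_n-T_ix_n\to0,\qquad c_i(x_n-w_{i,n})\to0,\qquad\|\Delta Z_n\|_*\to0.$$
Consequently $\chi_n=2\theta\langle u-p,x_n-p\rangle+o(1)$ along this subsequence. By Lemma 1.2, each of its weak cluster points $f$ lies in $\mathcal F$, and so $\langle u-p,f-p\rangle\le0$. Hence $\limsup\chi_n\le0$ along the subsequence. Lemma 1.1, applied to (2.7), gives $V_n\to0$. Therefore $x_n\to p$.

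**Step 5.** We prove (b).

For large $n$ we have $t_n=t$, and (2.2) gives
$$\Delta Z_{n+1}=Y_n+(\alpha_{n+1}-\alpha_n)J(u-x_{n+1}),\qquad Y_n=\Delta Z_n+t\Delta L_n-\alpha_nJ\Delta x_n.$$
Put $N_n=\big(\|\Delta Z_n\|_*^2+t^2(1+\rho)\Psi_n\big)^{1/2}$. Apply Lemma 1.3(iii) to the vectors (2.5) and use (2.3). As soon as $(1-\alpha_n)(1+\rho)\ge1$, we get
$$\|Y_n\|_*^2+t^2(1+\rho)\Psi_{n+1}\le(1-\alpha_n)\|\Delta Z_n\|_*^2+t^2\Psi_n\le(1-\alpha_n)N_n^2.$$
By the triangle inequality and the boundedness of $\{x_n\}$,
$$N_{n+1}\le\Big(1-\frac q{2n}\Big)N_n+\frac M{n^2}.$$
Induction gives $N_n\le M_1/n$ for any sufficiently large $M_1\ge M/(q/2-1)$. By (2.2), $\|L_n\|_*=O(1/n)$. Since $\|x_n-Wx_n\|^2\le\theta\|L_n\|_*^2$, assertion (b) follows.

**Step 6.** We prove (c).

Let $\alpha_n=0$, and let $p\in\mathcal F$ be arbitrary. By (2.7), $\{V_n\}$ converges and $\sum_n(D_n+\Psi_n)<\infty$. Thus $\{U_n\}$ is summable, and it is nonincreasing by (2.4). Hence $nU_n\to0$, which gives the stated rate.

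By Lemma 1.3(ii), $x_n-T_ix_n\to0$ for each $i$, and $V_n-\theta\|x_n-p\|^2\to0$. So all weak cluster points of $\{x_n\}$ lie in $\mathcal F$, and $\|x_n-p\|$ converges for every $p\in\mathcal F$. These two properties imply weak convergence by Opial's lemma [3]. ∎

We turn to the converse. For $\gamma\in(0,1)$, call the parameters $(\eta_i,\lambda_i,\mu_i)_{i=1}^r$ *$\gamma$-admissible* if, in the projection case, (2.1) converges strongly to $P_{\mathcal F}u$ for

- all $H$, $C$ and $A_i$ with $\mathcal F\neq\emptyset$, and all $x_1,u\in C$;
- all controls in $(0,1)$ satisfying (1.2) and $\limsup_n\gamma_n\le\gamma$.

**Theorem 2.2.** (a) *The following are equivalent.*

(i) *The parameters are $\gamma$-admissible for some $\gamma\in(0,1)$.*

(ii) *In the projection case, $F(W)=\mathcal F$ for all $H$, $C$ and $A_i$ with $\mathcal F\ne\emptyset$.*

(iii) *Condition (Q) holds.*

(b) *Suppose that all $s_i\ge2$, or that all $s_i\le2$. For $\gamma\in(0,1)$, the parameters are $\gamma$-admissible if and only if*
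$$\text{(Q) holds}\qquad\text{and}\qquad\gamma\sum_{i=1}^r\eta_i\frac{\lambda_i}{\mu_i}<2.$$

*Proof.* (a) Assume (i). If $x\in F(W)$, the choice $x_1=u=x$ makes (2.1) constant, so $x\in\mathcal F$. This proves (ii). Lemma 1.4(i) shows that (ii) implies (iii). Theorem 2.1(a) shows that (iii) implies (i), with any $\gamma<\min\{1,1/\theta\}$.

(b) Put $\bar s=\sum_i\eta_is_i$. If all $s_i\ge2$, then $\theta=\bar s/2$. If all $s_i\le2$, then $\theta\le1$. In either case sufficiency follows from Theorem 2.1(a).

Condition (Q) is necessary by (a). Suppose that $\gamma\bar s\ge2$. Take $H=C=\mathbb R$, $A_ix=x/\mu_i$, $u=0$, $x_1=1$, and
$$\alpha_n=\frac{1-\gamma}{n+1},\qquad\gamma_n=\frac{2-\alpha_n}{\bar s}<\gamma,\qquad\beta_n=1-\alpha_n-\gamma_n.$$
These controls satisfy (1.2), but $x_{n+1}=(1-\alpha_n-\gamma_n\bar s)x_n=-x_n$. ∎

An arbitrary outer mapping $S$ makes the region smaller. In the next theorem, sufficiency for $\Theta<1$ already follows from the averagedness in (1.3). The new assertions are the case $\Theta=1$ and necessity.

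**Theorem 2.3.** *Fix $(\eta_i,\lambda_i,\mu_i)_{i=1}^r$ and controls in $(0,1)$ satisfying (1.2). In the projection case, (1.1) converges strongly to $P_{\mathcal F\cap F(S)}u$ for all $H,C,A_i,x_1,u$ and all nonexpansive $S:C\to C$ with $\mathcal F\cap F(S)\ne\emptyset$ if and only if*
$$\max_is_i<4,\qquad\sum_{i=1}^r\frac{2\eta_i}{4-s_i}\le1,\qquad(s_1,\dots,s_r)\ne(2,\dots,2).\tag{2.8}$$

*Proof.* **Step 1.** We prove necessity.

If one of the first two conditions fails, take the data of Lemma 1.4(ii) with $\gamma=1$, and put
$$Sz=\frac{\max\{\langle z,Wx\rangle,0\}}{\|Wx\|^2}\,x.$$
Since $\|Wx\|>\|x\|$, this is a nonexpansive self-mapping of $C$, with $S0=0$ and $SWx=x$. If all $s_i=2$, take instead $H=C=\mathbb R$, $A_i=I/\mu_i$, $S=-I$ and $x=1$. In both cases, the choice $x_1=u=x$ gives a constant sequence outside $\mathcal F$.

**Step 2.** Assuming (2.8), we estimate $W$.

Let $p=P_{\mathcal F\cap F(S)}u$ and $\omega_i=2/(4-s_i)$. For $x\in C$, put $d_i=x-T_ix$, $d=x-Wx$ and $a_i=\lambda_i(A_ix-A_ip)$. We have
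$$\langle a_i,x-p\rangle\ge\frac{\|a_i\|^2}{s_i},\qquad\langle d_i-a_i,\,x-d_i-p\rangle\ge0,\tag{2.9}$$
the second inequality by firm nonexpansiveness of $P_C$. Adding them gives
$$2\langle d_i,x-p\rangle\ge\frac{\|d_i\|^2}{\omega_i}+\frac2{s_i}\Big\|a_i-\frac{s_i}2d_i\Big\|^2.$$
Therefore
$$\begin{aligned}G(x)&:=\|x-p\|^2-\|Wx-p\|^2=2\langle d,x-p\rangle-\|d\|^2\\&\ge(1-\Theta)\|d\|^2+\sum_i\eta_i\Big(\frac{\|d_i-\omega_id\|^2}{\omega_i}+\frac2{s_i}\Big\|a_i-\frac{s_i}2d_i\Big\|^2\Big)\ge0.\end{aligned}$$

We claim that all $d_i\to0$ along any bounded sequence on which $G\to0$. It suffices to show that $d\to0$, and this is clear if $\Theta<1$. If $\Theta=1$, then (2.8) provides $j$ with $\omega_j>1$. Substituting $a_j=\frac{s_j}2\omega_jd+o(1)$ into the first inequality of (2.9) gives $2\langle d,x-p\rangle\ge\omega_j\|d\|^2-o(1)$. Thus $G\ge(\omega_j-1)\|d\|^2-o(1)$, and again $d\to0$.

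**Step 3.** We prove convergence.

Since $G\ge0$, induction gives $\|x_n-p\|\le\max\{\|x_1-p\|,\|u-p\|\}$. Moreover,
$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|\beta_n(x_n-p)+\gamma_n(SWx_n-p)\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle\\&\le(1-\alpha_n)\|x_n-p\|^2-D_n+2\alpha_n\langle u-p,x_{n+1}-p\rangle,\end{aligned}$$
where now $D_n=\gamma_nG(x_n)+\beta_n\gamma_n\|x_n-SWx_n\|^2$.

Along a subsequence with $D_n\to0$, we have $x_n-SWx_n\to0$, and Step 2 gives $x_n-T_ix_n\to0$. It follows that $x_n-Sx_n\to0$ and $x_{n+1}-x_n\to0$ along it. By Lemma 1.2 and the demiclosedness of $I-S$, its weak cluster points lie in $\mathcal F\cap F(S)$. Hence $\limsup\langle u-p,x_{n+1}-p\rangle\le0$ along it, and Lemma 1.1 gives $x_n\to p$. ∎

For $r=1$, condition (Q) always holds. Theorem 2.1(c) then extends the relaxed forward-backward method to steps of any length.

**Corollary 2.4.** *Let $A:H\to H$ be $\mu$-inverse-strongly monotone, and let $g$ be proper, convex and lower semicontinuous. Assume that $A+\partial g$ has a zero. Let $\lambda\ge2\mu$, and let $\gamma_n\in(0,1]$ satisfy $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<2\mu/\lambda$. Then*
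$$x_{n+1}=(1-\gamma_n)x_n+\gamma_n\operatorname{prox}_{\lambda g}(x_n-\lambda Ax_n)$$
*converges weakly to a zero of $A+\partial g$.*

The example $A=I/\mu$, $g=0$ shows that $\gamma_n\equiv2\mu/\lambda$ cannot be allowed.

For a pair of mappings, it suffices to test (Q) on $(k_1,k_2)=(\eta_2,-\eta_1)$. Theorem 2.2(b) then gives two linear inequalities, with the weights interchanged in the second.

**Corollary 2.5.** *Let $r=2$, $s_1,s_2\ge2$ and $\gamma\in(0,1)$. The parameters are $\gamma$-admissible if and only if*
$$\eta_1s_1+\eta_2s_2<\frac2\gamma\qquad\text{and}\qquad\eta_2s_1+\eta_1s_2\le4.$$

A nonexpansive mapping $S:C\to C$ can itself be one of the $T_i$. Indeed, $I-S$ is $\frac12$-inverse-strongly monotone and $S=P_C(I-(I-S))$, so its ratio is $2$. Placing $S$ inside the average thus solves the problem of [9] with steps that Theorem 2.3 excludes for (1.1).

**Corollary 2.6.** *Let $A:C\to H$ be $\mu$-inverse-strongly monotone and $S:C\to C$ nonexpansive, with $VI(C,A)\cap F(S)\ne\emptyset$. Let $\eta\in(0,1)$ and $2\le\lambda/\mu\le2+2/\eta$. Suppose that the controls lie in $(0,1)$ and satisfy (1.2) and*
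$$\big(2\eta+(1-\eta)\lambda/\mu\big)\limsup_{n\to\infty}\gamma_n<2.$$
*Then, for all $x_1,u\in C$, the sequence*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(\eta Sx_n+(1-\eta)P_C(x_n-\lambda Ax_n)\big)$$
*converges strongly to $P_{VI(C,A)\cap F(S)}u$.*

**Remark 2.7.** The subdifferentials in Theorem 2.1 cannot be replaced by arbitrary maximal monotone operators. In the plane $\mathbb C$, take $r=1$ and let $\lambda A$ be multiplication by $\frac s2(1-e^{\mathrm i\varphi})$. Replace the proximal mapping by multiplication by $\frac12(1+e^{\mathrm i(2-s)\varphi})$, which is firmly nonexpansive and hence a resolvent. The composition is multiplication by a number $T$ with
$$|1-\gamma+\gamma T|^2=1+\tfrac12\gamma(s+2\gamma-4)\varphi^2+O(\varphi^4).$$
So the relaxed iteration diverges for small $\varphi\ne0$ and $x_1\ne0$ whenever $s>4-2\gamma$.

**Remark 2.8.** One case is not settled here. If some $s_i$ are below $2$ and others are above $2$, Theorem 2.2(a) still identifies all usable steps, but we do not determine the exact range of $\gamma$. Under (Q), the condition $\gamma\theta<1$ is sufficient by Theorem 2.1, and $\gamma\sum_i\eta_is_i<2$ is necessary by the example in the proof of Theorem 2.2(b).
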